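# Periodic versus Jittered Communication in Hybrid Distributed Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hybrid gradient descent algorithm of Hendrickson, Hustig-Schultz, Hale, and Sanfelice, the communication timer may be reset anywhere in an interval. We ask what this freedom costs on a given objective. Let $T_{\rm per}$ be the threshold below which every constant period gives global convergence, and let $T_{\rm jit}$ be the threshold below which every sequence of resets does. For $\beta$-strongly convex, $K$-smooth objectives that are symmetric about their minimizer, we characterize $T_{\rm per}$ exactly and find the best lower bound on $T_{\rm jit}$ in terms of $T_{\rm per}$, $\beta$, and $K$. It implies $T_{\rm jit}\ge T_{\rm per}/2+1/K$. Without symmetry, the largest ratio $T_{\rm per}/T_{\rm jit}$ has order $K/\beta$, already in dimension three. In both cases, arbitrarily little jitter produces the worst behavior.

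## I. Introduction

Agents that optimize in continuous time can exchange data only at isolated instants, and those instants are rarely evenly spaced. Hendrickson, Hustig-Schultz, Hale, and Sanfelice [1] model this with a shared timer that is reset to an arbitrary value in $[\tau_{min},\tau_{max}]$ at each communication. They prove exponential convergence when $\tau_{max}<\beta^2/(3K^3)$. Their sequel [2] treats Polyak–Łojasiewicz objectives and robustness to small timing errors.

At communication times the algorithm performs gradient descent with the timer values as step sizes. The best condition involving only $\beta$ and $K$ is therefore the classical one, $\tau_{max}<2/K$ [3]. A particular objective may tolerate much longer intervals, and the simplest case to analyze is periodic communication. In this paper, we determine how much of a guarantee for periodic timers survives when the timer jitters.

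First, for objectives symmetric about the minimizer, we show that period-two orbits are the only obstruction for periodic timers. Jitter then removes at most half of the margin beyond $2/K$, whatever the dimension or condition number. Second, we show that the precise form of this bound is optimal for all values of the parameters. Third, we show that the whole margin can be lost without symmetry. Every period up to order $1/\beta$ may converge while a nearly periodic timer just above $2/K$ cycles. The order $1/\beta$ is optimal.

Related research on sampled-data control shows that switching among individually stable sampling periods can destabilize a linear plant [4]. This cannot happen for a quadratic objective, whose step matrices are simultaneously diagonalizable, so the effect studied here is nonlinear. Work on large constant steps has analyzed period-two orbits [5], and Litman [6] describes those near a critical point by a nonlinear eigenvalue problem. Theorem 1 uses a global, dual form of that description. In dimension one, Meng et al. [7] observe that excluding period two forces the gradient norm to decrease.

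The closest convergence result is that of Goujaud, Taylor, and Dieuleveut [8] for convex functions with a quadratic upper bound, and Theorem 2 uses one of their inequalities. Building objectives from prescribed gradients is also an established technique [9], [10]. Here it must be done while keeping global convergence for a whole interval of constant steps. We know of no earlier comparison of the two thresholds for gradient dynamics.

Section II states the model and the problem, and Section III gives two preliminary lemmas. Section IV proves the convergence results. Sections V and VI prove their sharpness, and Section VII concludes.

## II. Problem Statement and Hybrid Model

### A. Objective and Algorithm

We keep the hypothesis of [1].

**Assumption 1.** The function $L:\mathbb R^n\to\mathbb R$ is $C^2$, $\beta$-strongly convex, and $K$-smooth, with $0<\beta<K$. △

We translate so that the minimizer is $0$ and $L(0)=0$. We call $L$ *symmetric* if $L(-x)=L(x)$ for all $x$.

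Each agent owns one block of the decision variable. Let $z_1$ collect the current blocks and $z_2$ the most recently communicated ones. The system of [1], which we denote by $\mathcal H(\tau_{min},\tau_{max})$ for $0<\tau_{min}\le\tau_{max}$, is

$$
\begin{aligned}
&\dot z_1=-\nabla L(z_2),&&\dot z_2=0,&&\dot\tau=-1,&&\tau\in[0,\tau_{max}],\\
&z_1^+=z_1,&&z_2^+=z_1,&&\tau^+\in[\tau_{min},\tau_{max}],&&\tau=0.
\end{aligned}
$$

It *converges* if $(z_1,z_2)\to(0,0)$ along every maximal solution.

Let $x_k$ be the common value of $z_1$ and $z_2$ just after the $k$-th jump, and let $h_k$ be the timer value then. Integrating the flow gives

$$
x_{k+1}=F_{h_k}(x_k),\qquad F_h(x):=x-h\nabla L(x).\tag{1}
$$

Between these jumps, $z_2=x_k$ and $z_1$ moves along the segment from $x_k$ to $x_{k+1}$. Every starting point and every sequence in $[\tau_{min},\tau_{max}]$ occurs. Hence the system converges exactly when all such orbits of (1) tend to zero. A *cycle* is a nonzero periodic orbit of this kind.

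### B. Problem Formulation

Define

$$
\begin{aligned}
T_{\rm per}&:=\sup\{T:\mathcal H(h,h)\text{ converges for all }0<h<T\},\\
T_{\rm jit}&:=\sup\{T:\mathcal H(\tau_{min},\tau_{max})\text{ converges for all }0<\tau_{min}\le\tau_{max}<T\}.
\end{aligned}
$$

Both depend on $L$, and $T_{\rm jit}\le T_{\rm per}$.

**Problem 1.** Given $\beta$, $K$, and $T_{\rm per}$, determine how small $T_{\rm jit}$ can be.

## III. Preliminaries

The first lemma is the standard sector estimate.

**Lemma 1.** Let $H\ge0$, and suppose that $g=\nabla L(x)-\beta x$ satisfies $\|g\|^2\le H\langle g,x\rangle$. Then, for all $h\ge0$,

$$
\|F_h(x)\|\le\max\{1-h\beta,\ h(\beta+H)-1\}\,\|x\|.
$$

*Proof:* The hypothesis says that $\|g-\frac H2x\|\le\frac H2\|x\|$. Apply the triangle inequality to $F_h(x)=(1-h\beta-\frac{hH}2)x-h(g-\frac H2x)$. ∎

Under Assumption 1, cocoercivity allows $H=K-\beta$. Thus $T_{\rm jit}\ge2/K$.

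For a $C^1$ function $S$, call $\lambda$ an *eigenvalue* of $\nabla S$ if $\nabla S(x)=\lambda x$ for some $x\ne0$. Extrema of $S$ on spheres centered at the origin always supply eigenvalues.

**Lemma 2.** Let $S$ be $C^1$ with $S(0)=0$. If all eigenvalues of $\nabla S$ are at most $b$, then $S(x)\le\frac b2\|x\|^2$ for all $x$. If all are at least $b$, then $S(x)\ge\frac b2\|x\|^2$ for all $x$.

*Proof:* The function $m(r)=\max_{\|x\|=r}S(x)$ is locally Lipschitz on $[0,\infty)$. Suppose it is differentiable at $r>0$, and let $x$ attain the maximum. Then $\nabla S(x)=\lambda x$ with $\lambda\le b$. Since $m(s)\ge S(sx/r)$ with equality at $s=r$, we get $m'(r)=\lambda r\le br$. Integration proves the first claim. For the second, consider $-S$. ∎

## IV. Convergence Analysis

### A. General Objectives

**Theorem 1.** Under Assumption 1,

$$
T_{\rm jit}\ge\max\Big\{\frac2K,\ T_{\rm per}-\frac1\beta+\frac1K\Big\},
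\qquad\text{and hence}\qquad
\frac{T_{\rm per}}{T_{\rm jit}}\le\frac12\Big(\frac K\beta+1\Big).
$$

If $n=1$, then $T_{\rm jit}=T_{\rm per}$.

*Proof:* Let $L^*$ be the convex conjugate, so that $\nabla L^*=(\nabla L)^{-1}$, and put $S(g)=L^*(g)+L^*(-g)$. Suppose that $\nabla S(g)=hg$ with $g\ne0$. The distinct points $x=\nabla L^*(g)$ and $y=\nabla L^*(-g)$ satisfy $x-y=hg$, and strict monotonicity gives $h>0$. Then $F_h(x)=y$ and $F_h(y)=x$, so $h\ge T_{\rm per}$. In particular $T_{\rm per}$ is finite, and Lemma 2 gives $S(g)\ge\frac12T_{\rm per}\|g\|^2$.

Now take any $x$ and set $g=\nabla L(x)$. We have $L^*(-g)\le\|g\|^2/(2\beta)$ and $L(x)\ge\|g\|^2/(2K)$. With $T'=T_{\rm per}-1/\beta+1/K$, it follows that

$$
\langle g,x\rangle=L(x)+L^*(g)\ge\tfrac12T'\|g\|^2,
\qquad
\|F_h(x)\|^2\le\|x\|^2-h(T'-h)\|g\|^2.
$$

Since $\|g\|\ge\beta\|x\|$, this proves $T_{\rm jit}\ge T'$. The ratio bound follows from $T_{\rm jit}\ge2/K$.

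For $n=1$ we argue as in [7]. Every $g\ne0$ satisfies $S'(g)/g\ge T_{\rm per}$. If $g=L'(x)\neq0$ and $0<h<T_{\rm per}$, then $F_h(x)$ lies strictly between $\nabla L^*(g)$ and $\nabla L^*(-g)$. So the coercive function $|L'|$ strictly decreases. Compactness of the timer interval then gives convergence. ∎

### B. Symmetric Objectives with Periodic Timers

Let $\Lambda\in[\beta,K]$ be the supremum of the eigenvalues of $\nabla L$. It can be far smaller than $K$. For example, if $L(x)=\varphi(\|x\|)$, then $\Lambda=\sup_r\varphi'(r)/r$, whereas $K\ge\sup_r\varphi''(r)$.

**Proposition 1.** If $L$ is symmetric and satisfies Assumption 1, then $T_{\rm per}=2/\Lambda$.

*Proof:* If $\nabla L(x)=\lambda x$ with $x\ne0$, then $F_{2/\lambda}$ exchanges $x$ and $-x$. Hence $T_{\rm per}\le2/\Lambda$.

For the converse, let $x^+=F_h(x)$, and apply strong convexity between $x$ and the reflected point $-x^+$:

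$$
L(x^+)=L(-x^+)\ge L(x)-\langle\nabla L(x),x+x^+\rangle+\tfrac\beta2\|x+x^+\|^2.
$$

The inner product equals $(\|x\|^2-\|x^+\|^2)/h$. Therefore $V_h(x):=\|x\|^2/h-L(x)$ satisfies

$$
V_h(x^+)\le V_h(x)-\tfrac\beta2\|2x-h\nabla L(x)\|^2.\tag{2}
$$

Let $h<2/\Lambda$. Lemma 2 gives $V_h(x)\ge(1/h-\Lambda/2)\|x\|^2$. By (2), every orbit is bounded and each of its limit points satisfies $\nabla L(x)=(2/h)x$. Since $2/h>\Lambda$, the only such point is $0$. ∎

### C. Symmetric Objectives with Jittered Timers

The function $V_h$ depends on $h$, so (2) does not control a varying timer. Define

$$
\bar K(\Lambda):=\beta+\frac{2(K-\beta)(\Lambda-\beta)}{K+\Lambda-2\beta}.
$$

**Theorem 2 (Convergence under Jitter).** If $L$ is symmetric and satisfies Assumption 1, then $\Lambda=2/T_{\rm per}$ and

$$
T_{\rm jit}\ \ge\ \frac2{\bar K(\Lambda)}\ \ge\ \frac{T_{\rm per}}2+\frac1K.\tag{3}
$$

If $\tau_{max}\le T_{\rm per}/2$, then every solution with first jump at time $t_1$ satisfies

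$$
\|z_1(t,j)\|\le e^{-\beta(t-t_1)}\|z_1(t_1,1)\|
$$

at all hybrid times $(t,j)$ with $j\ge1$.

*Proof:* The function $M(x)=L(x)-\frac\beta2\|x\|^2$ is convex, nonnegative, and $(K-\beta)$-smooth. By Lemma 2, $M(y)\le\frac{\Lambda-\beta}2\|y\|^2$. Let $g=\nabla M(x)$. If $\Lambda>\beta$, we follow [8] and insert $y=g/(\Lambda-\beta)$ into $M(y)\ge M(x)+\langle g,y-x\rangle$. This gives

$$
\langle g,x\rangle\ge M(x)+\frac{\|g\|^2}{2(\Lambda-\beta)}
\ge\Big(\frac1{K-\beta}+\frac1{\Lambda-\beta}\Big)\frac{\|g\|^2}2
=\frac{\|g\|^2}{\bar K-\beta}.
$$

If $\Lambda=\beta$, then $g=0$. In either case Lemma 1 applies with $H=\bar K-\beta$, which proves the first inequality in (3). The second follows from

$$
\frac{2K\Lambda}{K+\Lambda}-\bar K=\frac{\beta(K-\Lambda)^2}{(K+\Lambda)(K+\Lambda-2\beta)}\ge0.
$$

Finally, $\bar K+\beta\le2\Lambda$. So for $0\le h\le1/\Lambda$, the factor in Lemma 1 is $1-\beta h\le e^{-\beta h}$. Apply this to each completed flow interval and to the elapsed part of the current one. ∎

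## V. Sharpness for Symmetric Objectives

By Proposition 1, it suffices to build an objective that has a cycle but no large eigenvalue. We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle g,p\rangle=\operatorname{Re}(g\bar p)$.

### A. Interpolation without Large Eigenvalues

The next lemma extends planar data by letting each supporting plane spiral inward through extra dimensions. The rotation contributes a skew-symmetric term, which vanishes at every eigenvector.

**Lemma 3.** Let $a,\mu>0$ and $0<\nu<a+\mu$. Let $(p_k,g_k,f_k)\in\mathbb C\times\mathbb C\times\mathbb R$ be a finite family, invariant under $(p,g,f)\mapsto(-p,-g,f)$, such that

- (i) $f_k>0$ and $\langle g_k,p_k\rangle-f_k>\frac a2|g_k|^2$;
- (ii) $f_j>f_k+\langle g_k,p_j-p_k\rangle$ for $j\ne k$;
- (iii) $\operatorname{Im}(g_k\bar p_k)>0$.

Then some Euclidean space containing $\mathbb C$ carries an even, convex, $(1/\mu)$-smooth, $C^\infty$ function $M$ such that $M(0)=0$, $\nabla M(p_k+\mu g_k)=g_k$ for all $k$, and every eigenvalue of $\nabla M$ is at most $1/\nu$.

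*Proof:* **Construction.** We choose $\omega,s_1>0$ and $d\in\mathbb N$ below. Regard $\mathbb C^{d+1}$ as a real Euclidean space, and embed $\mathbb C$ isometrically by

$$
z\mapsto z\,\Big(2^{-d/2}\tbinom dl^{1/2}\Big)_{l=0}^d.
$$

Let $A$ be the skew-symmetric map that multiplies coordinate $l$ by $i(\omega+(2l-d)/s_1)$. For embedded points, the binomial theorem gives

$$
\langle e^{sA}g,p\rangle=\cos^d(s/s_1)\operatorname{Re}(e^{i\omega s}g\bar p).\tag{4}
$$

By (i), there is $\eta>0$ such that $b_k:=\langle g_k,p_k\rangle-f_k-\eta\ge\frac a2|g_k|^2$ for all $k$. Set

$$
\ell_{k,s}(x)=e^{-s}\langle e^{sA}g_k,x\rangle-e^{-2s}b_k-\eta,
\qquad
P(x)=\max\Big\{0,\ \sup_{k,\,s\ge0}\ell_{k,s}(x)\Big\}.
$$

The function $P$ is even, convex, Lipschitz, and zero near the origin. On bounded sets only a compact range of $s$ matters, so $\partial P(x)$ is the convex hull of the active slopes.

Suppose $\ell_{k,s}$ is active at $x$, with slope $g=e^{-s}e^{sA}g_k$. Then $\partial_s\ell_{k,s}(x)\le0$, which reads $\langle g,(I+A)x\rangle\ge2e^{-2s}b_k$. Hence

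$$
a\|g\|^2\le\langle g,(I+A)x\rangle.\tag{5}
$$

The vectors $g$ satisfying (5) form a convex set containing $0$. So (5) holds for all $g\in\partial P(x)$.

**Interpolation.** We have $\ell_{j,0}(p_j)=f_j$ and

$$
\partial_s\ell_{j,s}(p_j)\big|_{s=0}=2b_j-\langle g_j,p_j\rangle-\omega\operatorname{Im}(g_j\bar p_j).
$$

Using (iii), fix $\omega$ so that these derivatives are negative. Together with (ii), this gives $s_0>0$ such that, when $d=0$,

$$
\ell_{k,s}(p_j)<f_j\qquad\text{for }(k,s)\ne(j,0)\tag{6}
$$

holds on $0\le s\le s_0$.

Let $Q=\max_{j,k}|g_k||p_j|$. Choose $s_1>s_0$ with $e^{-s_1}Q<\eta$, and then $d$ with $\cos^d(s_0/s_1)\,Q<\eta$. For $s\le s_0$, the factor $\cos^d(s/s_1)\in[0,1]$ in (4) preserves (6), because $f_j,\eta>0$ and $b_k\ge0$. For $s\ge s_0$, our choices give $\ell_{k,s}(p_j)<0$. Thus (6) holds for all $s\geq0$.

Also, $\partial_s\ell_{j,s}(x)<0$ for $(s,x)$ near $(0,p_j)$. By compactness, $P=\ell_{j,0}$ on a neighborhood of $p_j$.

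**Smoothing.** The Moreau envelope $M_0(y)=\min_p\{P(p)+\|y-p\|^2/(2\mu)\}$ is even, convex, and $(1/\mu)$-smooth. Its gradient is bounded, and $g=\nabla M_0(y)$ exactly when $g\in\partial P(y-\mu g)$. So $M_0$ vanishes near $0$ and is affine with slope $g_k$ near $p_k+\mu g_k$. By (5),

$$
(a+\mu)\|\nabla M_0(y)\|^2\le\langle\nabla M_0(y),(I+A)y\rangle.
$$

Let $M$ be the convolution of $M_0$ with an even mollifier of small radius $\delta$. It retains the prescribed gradients and vanishes on a fixed ball about $0$. By Jensen's inequality, it satisfies the last inequality up to an additive $O(\delta)$, uniformly in $y$.

If $\nabla M(y)=\lambda y\ne0$, then $y$ lies outside that ball. Since $\langle y,Ay\rangle=0$, we obtain $(a+\mu)\lambda^2\le\lambda+O(\delta)$. For small $\delta$ this gives $\lambda\le1/\nu$. ∎

### B. A Cycle with Arbitrarily Little Jitter

**Theorem 3.** Let $0<\beta<\Lambda_0<K$ and $0<\tau_{min}<\tau_{max}$, with

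$$
2/\bar K(\Lambda_0)<\tau_{max}<2/\Lambda_0.
$$

Then, for some $n$, there is a symmetric $C^\infty$ objective satisfying Assumption 1 for which $T_{\rm per}\ge2/\Lambda_0$ and $\mathcal H(\tau_{min},\tau_{max})$ has a cycle.

*Proof:* Put $\mu=1/(K-\beta)$ and $\nu=1/(\Lambda_0-\beta)$, so that $\bar K(\Lambda_0)=\beta+2/(\mu+\nu)$. Choose $h\in(\tau_{min},\tau_{max})$ with $h>2/\bar K(\Lambda_0)$, and define $R$ by

$$
\frac2h=\beta+\frac1{R+\mu}.
$$

Then $2R>\nu-\mu>0$. Fix $a\in(\nu-\mu,2R)$ and an integer $q>2(R+\mu)^2/(hR)$.

For $\epsilon>0$ and $k=1,\dots,q$, let

$$
r_k=R+k\epsilon,\qquad\gamma_k=1+k\epsilon,\qquad f_k=k\epsilon+\tfrac12(k\epsilon)^2,\qquad\rho_k=r_k+\mu\gamma_k.
$$

Extend these sequences with period $q$, and put $h_k=(\rho_k+\rho_{k+1})/(\gamma_k+\beta\rho_k)$. As $\epsilon\to0$, each $h_k$ tends to $h$. Fix $\epsilon$ so small that, for all $k$,

$$
h_k\in(\tau_{min},\tau_{max}),\qquad
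\gamma_kr_k-f_k>\frac a2\gamma_k^2,\qquad
\frac{\rho_k\rho_{k+1}}{h_k\gamma_kr_k}<\frac q2.\tag{7}
$$

For a large integer $m$, let $\alpha=\pi/(qm)$. For $k$ modulo $2qm$, define

$$
y_k=\rho_ke^{ik\alpha},\qquad g_k=\frac{y_k+y_{k+1}}{h_k}-\beta y_k,\qquad p_k=y_k-\mu g_k.
$$

Shifting $k$ by $qm$ negates these vectors and preserves $f_k$. Uniformly in $k$,

$$
g_k=e^{ik\alpha}(\gamma_k+O(\alpha)),\qquad p_k=e^{ik\alpha}(r_k+O(\alpha)).
$$

We check the hypotheses of Lemma 3 for large $m$. Condition (i) follows from (7). Condition (iii) holds because

$$
\operatorname{Im}(g_k\bar p_k)=\operatorname{Im}(g_k\bar y_k)=\rho_k\rho_{k+1}\sin(\alpha)/h_k.
$$

By this identity and (7), the angle $\vartheta_k=\arg(g_k\bar p_k)$ lies in $(0,q\alpha/2)$.

For (ii), first suppose that $j\not\equiv k\pmod q$. Then

$$
f_j-f_k-\langle g_k,p_j-p_k\rangle\ge f_j-f_k-\gamma_k(r_j-r_k)-O(\alpha)=\tfrac12(r_j-r_k)^2-O(\alpha)>0.
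$$

If $j\equiv k\pmod q$ and $j\ne k$, then $f_j=f_k$ and $p_j=e^{i(j-k)\alpha}p_k$. Modulo $2\pi$, the angle $(j-k)\alpha$ is a nonzero multiple of $q\alpha$. Thus $\cos(\vartheta_k-(j-k)\alpha)<\cos\vartheta_k$, which is (ii).

Take $M$ from Lemma 3 and set $L=M+\frac\beta2\|\cdot\|^2$. This objective satisfies Assumption 1 and has $\Lambda\le\beta+1/\nu=\Lambda_0$. Proposition 1 gives $T_{\rm per}\ge2/\Lambda_0$. Finally, $F_{h_k}(y_k)=-y_{k+1}$ and each $F_h$ is odd, so $x_k=(-1)^ky_k$ is a cycle. ∎

The first bound in (3) is therefore optimal. Letting $\beta\to0$ and $K\to\infty$ shows that the supremum of $T_{\rm per}/T_{\rm jit}$ over symmetric objectives is exactly $2$.

## VI. Sharpness for General Objectives

### A. A Planar Amplifier

We first need a planar system that converges under periodic timers but greatly amplifies one small initial condition. Write $\lambda_h=1-4\beta h$.

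**Lemma 4.** Let $h_0,K_0>0$ with $h_0K_0>2$. There is $\theta\in(0,1)$ with the following property. Let $0<\beta\le\theta^2/(16h_0)$, and put

$$
T=\frac{\theta^2}{16\beta},\qquad\mathcal I=[1/K_0,T],\qquad\mathcal C=\{(v,w):|w|\le\theta v\}.
$$

For some arbitrarily small $\epsilon>0$, there is a convex, $K_0$-smooth, $C^\infty$ function $W$ on $\mathbb R^2$ that vanishes on a neighborhood of $\mathcal C$, and for which the maps $\Phi_h(\zeta)=\lambda_h\zeta-h\nabla W(\zeta)$ satisfy:

- (a) for each $h\in\mathcal I$, every orbit of $\Phi_h$ tends to $0$;
- (b) the $\Phi_{h_0}$-orbit of $(0,\epsilon)$ reaches a point within $\epsilon$ of $(1,0)$, and all its earlier points lie outside $\mathcal C$.

The proof is in the appendix.

### B. Loss of the Whole Margin

We add a third coordinate that returns the amplifier's output to its input. The return path can be entered only by a step whose length differs from that of the following ones.

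**Theorem 4.** Let $K>0$ and $\tau_{max}>2/K$. There are $c,\beta_0>0$, depending only on $K$ and $\tau_{max}$, with the following property. For every $\beta\in(0,\beta_0]$ and every $\tau_{min}\in(0,\tau_{max})$, some $C^\infty$ objective on $\mathbb R^3$ satisfies Assumption 1 and has $T_{\rm per}\ge c/\beta$, while $\mathcal H(\tau_{min},\tau_{max})$ has a cycle.

*Proof:* Set $h_0=\tau_{max}$ and $h_1=\tau_{min}$, and choose $K_0$ with $\max\{K/2,2/h_0\}<K_0<K$. Take $\theta$ from Lemma 4, and let

$$
c=\theta^2/16,\qquad\beta_0=\min\{c/h_0,\ (K-K_0)/5\}.
$$

Write $x=(u,v,w)$. The objective will be

$$
L=\beta u^2+2\beta(v^2+w^2)+W(v,w)+\psi_1+\psi_2+\psi_3.
$$

Each $\psi_i$ will be smooth and compactly supported away from $0$, with $\|\nabla^2\psi_i\|\le\beta/3$. Then $\beta I\preceq\nabla^2L\preceq KI$ and the minimizer is $0$.

Put $\mu_h=1-2\beta h$, $D_h=\operatorname{diag}(\mu_h,\lambda_h,\lambda_h)$, $\Omega=\mathbb R\times\mathcal C$, and $\xi=(0,1,0)$. For $0<h\le T$ we have $3/4<\lambda_h<\mu_h<1$.

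**Step 1: a barrier for constant steps.** Let $E=\{\lambda_{h_1}\lambda_{h_0}^j:j\ge0\}$. The numbers $\lambda_h$ and $\lambda_h^2$ cannot both lie in $E$. Otherwise $\lambda_{h_1}$ would be an integer power of $\lambda_{h_0}$, whereas $\lambda_{h_0}<\lambda_{h_1}<1$. So for each $h\in\mathcal I$, at least one of $D_h\xi$ and $D_h^2\xi$ lies in the open set

$$
U=\{0<v<1,\ v\notin E,\ |w|<\theta v\}.
$$

By compactness of $\mathcal I$, there is a smooth $\Gamma\ge0$, compactly supported in $U$, with $\Gamma(D_h\xi)+\Gamma(D_h^2\xi)\ge1$ for all $h\in\mathcal I$.

Set $\psi_1=\delta u\Gamma$ and $G_h(x)=D_hx-h\nabla\psi_1(x)$. Fix $\delta>0$ so small that $\|\nabla^2\psi_1\|\le\beta/3$ and the following hold for all $h\in\mathcal I$.

- (P1) Under $G_h$, we have $u^+\le(1-\beta h)\max\{u,0\}$.
- (P2) $G_h$ maps $\Omega$ into itself, with $v^+\le\mu_hv$ there.
- (P3) The points $D_h\xi$, $G_h(D_h\xi)$, and $G_h^2(D_h\xi)$ lie in the interior of $\Omega$ and have $1/4<v<1$. The last has $u<0$.

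Property (P1) follows from $u^+=(\mu_h-h\delta\,\partial_u\Gamma)u-h\delta\Gamma$. Property (P2) holds because $\operatorname{supp}\Gamma$ is a compact subset of the interior of $\Omega$, which $D_h$ preserves. For (P3), the three points are within $O(\delta)$ of $D_h\xi$, $D_h^2\xi$, and $D_h^3\xi$, and the last has

$$
u=-h\delta\big(\mu_h\Gamma(D_h\xi)+\Gamma(D_h^2\xi)\big)+O(\delta^2).
$$

By continuity and compactness, we can fix $r\in(0,1/2)$ with $\lambda_{h_1}<1-r$ such that the closed ball $B$ of radius $r$ about $\xi$ lies in $\Omega\setminus\operatorname{supp}\psi_1$, and:

- (P4) If $h\in\mathcal I$ and $\|x-D_h\xi\|\le2r$, then $x$, $G_h(x)$, and $G_h^2(x)$ lie in $\Omega\cap\{1/4<v<1-r\}$. The last has $u<0$.

None of these choices depends on $W$.

**Step 2: the cycle.** Fix a smooth cutoff $\chi$ supported in the unit ball and equal to $1$ on the ball of radius $1/2$. The *bump* with center $y$, radius $s$, and slope $g$ is $\langle g,x-y\rangle\chi((x-y)/s)$. Its gradient equals $g$ within $s/2$ of $y$. Its gradient and Hessian are bounded by $C_0\|g\|$ and $C_0\|g\|/s$, where $C_0$ is an absolute constant.

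We choose $\bar u>0$ small, then $Z$ large, and then apply Lemma 4 with $\epsilon$ small. Let

$$
y_j=(u_j,v_j,0)=(\bar u\,\mu_{h_0}^j,\ \lambda_{h_1}\lambda_{h_0}^j,\ 0),
$$

and let $J$ be the last index with $u_J\ge Z\epsilon$. Then $u_J<2Z\epsilon$. As $\epsilon\to0$, we have $J\to\infty$ and $v_J/u_J\to0$.

Let $\psi_2$ be the bump with center $y_J$, radius $\beta h_0u_J$, and slope $(0,\lambda_{h_0}v_J,-\epsilon)/h_0$. Its Hessian is bounded by

$$
\frac{C_0}{\beta h_0^2}\Big(\frac{v_J}{u_J}+\frac1Z\Big),
$$

which is at most $\beta/3$ for large $Z$ and small $\epsilon$. Its support lies in $\{u\ge u_J/2\}$. For small $\epsilon$, it misses both $\operatorname{supp}\psi_1$ and $\{v\ge1/4\}$. On its support the Hessian bound gives $\|\nabla\psi_2\|\le\beta^2h_0u_J/3\le\beta u$.

Start at $y_0$ and take steps of length $h_0$. The points $y_j$ lie in $\Omega$ and avoid $B$. They avoid $\operatorname{supp}\psi_1$ because $v_j\in E$. For $j<J$, their $u$-coordinates also keep them outside $\operatorname{supp}\psi_2$. So the orbit is

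$$
y_0\mapsto y_1\mapsto\dots\mapsto y_J\mapsto(\mu_{h_0}u_J,0,\epsilon).
$$

From there $u$ is too small to meet $\operatorname{supp}\psi_2$, and $(v,w)$ follows the orbit in Lemma 4(b). The orbit stays outside $\Omega$ until it reaches a point $y$ with $\|y-\xi\|\le(2Z+1)\epsilon$.

Let $\psi_3$ be the bump with center $\xi$, radius $r$, and slope $(D_{h_1}y-y_0)/h_1$. It is supported in $B$, so it does not alter the preceding steps. Its slope has norm at most $(\bar u+(2Z+1)\epsilon)/h_1$. For small $\bar u$ and $\epsilon$, we therefore have

$$
\|\nabla^2\psi_3\|\le\beta/3,\qquad T\|\nabla\psi_3\|\le r,\qquad\|y-\xi\|<r/2.
$$

Then $F_{h_1}(y)=y_0$, which closes the cycle.

**Step 3: convergence for constant steps.** If $h<1/K_0$, then $h<2/K$ and Lemma 1 applies. Let $h\in\mathcal I$. We claim that every orbit of $F_h$ eventually stays outside $B\cup\operatorname{supp}\psi_2$.

If the orbit visits $B$, its next point is within $2r$ of $D_h\xi$. By (P4), it then enters

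$$
\Omega\cap\{u\le0,\ v<1-r\}.
$$

This set misses $B\cup\operatorname{supp}\psi_2$, and it is invariant by (P1) and (P2).

If the orbit never visits $B$, then (P1) and the bound on $\nabla\psi_2$ give $u^+\le(1-\beta h)\max\{u,0\}$ at every step. So eventually $u<u_J/2$ forever. This proves the claim.

Consider the remaining tail of the orbit. If it meets $\Omega$, then by (P2) it stays there and $v\to0$. It leaves $\operatorname{supp}\psi_1$ permanently and then converges under $D_h$. If it never meets $\Omega$, then $u^+=\mu_hu$ and $(v,w)^+=\Phi_h(v,w)$, so it converges by Lemma 4(a). Hence $T_{\rm per}\ge T=c/\beta$. ∎

Take $K=1$ and $\tau_{max}=3$, rescale, and add coordinates of curvature $\beta$ if needed. Together with Theorem 1, this shows that in every dimension $n\ge3$,

$$
\sup_L\frac{T_{\rm per}}{T_{\rm jit}}=\Theta\Big(\frac K\beta\Big).
$$

The objective in Theorem 4 depends on $\tau_{min}$, so the theorem is consistent with robustness results for a fixed system, such as those in [2]. It shows that above $2/K$ there is no tolerance for jitter that holds uniformly over the objectives on which all periodic timers up to $c/\beta$ converge.

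## VII. Conclusion

For symmetric objectives, convergence under all periods below $T_{\rm per}$ guarantees convergence under all timers below $2/\bar K(2/T_{\rm per})$, and this bound is optimal. For general objectives, the two thresholds can differ by a factor of the order of the condition number. We have not determined the worst ratio in the plane or the best constant in the $\Theta(K/\beta)$ estimate. The examples of Theorem 3 have parameter-dependent dimension, so the best symmetric bound in a fixed dimension $n\ge2$ also remains open.

## Appendix

*Proof of Lemma 4:* Put $\gamma=(h_0K_0-2)/4$. For $\theta\in(0,1)$, let

$$
\sigma=\frac{h_0K_0}{1+\theta^2},\qquad\rho=\sigma(1-\theta^2)-1-2\gamma.
$$

As $\theta\to0$, we have $\rho\to1+2\gamma$. Fix $\theta$ so small that

$$
\gamma+\sigma\theta^2\le\gamma\rho.\tag{8}
$$

For $h\in\mathcal I$ and $\lambda=\lambda_h$, we have $hK_0\ge1>\lambda$ and $\lambda(1+\theta^2)>1$.

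For $\eta\ge0$, let $\mathcal C_\eta=\mathcal C-(\eta,0)$ and $W_\eta=\varphi(\operatorname{dist}(\cdot,\mathcal C_\eta))$, where $\varphi(0)=0$ and $\varphi'(d)=\min\{K_0d,1\}$. This is a Moreau envelope of the distance function, so it is convex and $K_0$-smooth, with $\|\nabla W_\eta\|\le1$. We first study $\Phi_h$ with $W=W_\eta$.

**Step 1: orbits enter the wedge.** Write $\zeta\notin\mathcal C_\eta$ as $p+d\,\mathbf n$, where $p$ is its projection onto $\mathcal C_\eta$ and $\|\mathbf n\|=1$. Then

$$
\zeta^+=\lambda p-\ell\,\mathbf n,\qquad\ell=h\varphi'(d)-\lambda d.
$$

Since $\lambda p\in\mathcal C_\eta$, the new distance satisfies $d^+\le|\ell|$. If $\ell\le0$, then $\varphi'(d)=1$ and $d^+\le d-h$. If $\ell>0$, then $d^+\le h$. Also, $0<d\le h$ implies $0<\ell\le h$. Thus $d\le h$ after finitely many steps, and this persists.

Call $v+\eta$ the *height* of $(v,w)$. Let $H\ge0$ be the height of $p$, so that $\lambda p$ has height $\tilde H=\lambda H+(1-\lambda)\eta$. We claim that if $0<d\le h$ and $\zeta^+\notin\mathcal C_\eta$, then

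$$
\theta\tilde H<h,\qquad H^+\ge(1+\theta^2)\tilde H.\tag{9}
$$

By reflection, assume that $\zeta$ has $w\ge0$. Then $p_w\ge0$, $\mathbf n_w\ge0$, and $-\mathbf n_v\ge\theta\mathbf n_w$. Moving from $\lambda p$ along $-\mathbf n$ does not decrease $v$ or increase $w$, so it can leave the wedge only through the lower side. This requires $\ell\,\mathbf n_w>\theta\tilde H$, and the height then rises by at least $\theta^2\tilde H$. Projection onto the wedge does not lower the height, which proves (9).

By (9), an orbit cannot remain outside $\mathcal C_\eta$ forever if $\eta>0$. The same holds for $\eta=0$ if it starts with $d\le h$ and $H>0$. On $\mathcal C_\eta$ the map is $\zeta\mapsto\lambda\zeta$, so these orbits stay in the wedge and tend to $0$.

**Step 2: amplification.** Take $\eta=0$ and $h=h_0$. Let $(v_k(s),w_k(s))$ be the orbit of $(0,s)$, where $0<s\le h_0$. It starts with $d\le h_0$ and $H_0=\theta s/(1+\theta^2)>0$, so it eventually enters $\mathcal C$. From then on, the sign of $w_k$ is constant.

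Suppose that $e:=|w|-\theta v>0$, that $0\le\theta v\le\gamma e$, and that $K_0d\le1$. Direct substitution gives

$$
\begin{aligned}
0\le\theta v^+&=\lambda\theta v+\sigma\theta^2e\le(\gamma+\sigma\theta^2)e,\\
-\operatorname{sgn}(w)\,w^+-\theta v^+&=\sigma(1-\theta^2)e-\lambda(e+2\theta v)\ge\rho e.
\end{aligned}
$$

By (8), $w$ changes sign, $e^+>0$, and $0\le\theta v^+\le\gamma e^+$. Thus, for each $k$ and all sufficiently small $s$, we have $(-1)^jw_j(s)>0$ for every $j\le k$.

For any $s_0\in(0,h_0]$, some $k$ has $(-1)^kw_k(s_0)\le0$. The intermediate value theorem then gives $s\in(0,s_0]$ with $w_k(s)=0$. For such an $s$, let $k(s)$ be the first index at which $w_k(s)=0$. All earlier points lie outside $\mathcal C$, because a nonzero $w$ stays nonzero inside $\mathcal C$. Moreover, $k(s)\to\infty$ as $s\to0$. By Step 1,

$$
v_{k(s)}(s)\ge\lambda H_{k(s)-1}\ge\lambda\big(\lambda(1+\theta^2)\big)^{k(s)-1}H_0.
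$$

So we can fix $s$ such that, with $\bar v=v_{k(s)}(s)$, the ratio $\epsilon=s/\bar v$ is as small as desired.

**Step 3: smoothing.** Choose a small $\eta>0$, and then let $\hat W$ be a mollification of $W_\eta$ with a much smaller radius. The function $\hat W$ vanishes on a neighborhood of $\mathcal C$. By continuity of finitely many iterates, the orbit of $(0,s)$ still stays outside $\mathcal C$ before step $k(s)$, and at that step it is within $s$ of $(\bar v,0)$.

We check that mollification preserves convergence. The bound $\|\zeta^+\|\le\lambda_h\|\zeta\|+h$ brings every orbit into the closed ball $B_1$ of radius $1/(2\beta)$. Fix an open ball $B_0$ about $0$ whose double lies in $\mathcal C_\eta$. For $W_\eta$, Step 1, invariance of $B_0$, and compactness give a single $k_0$ with $\Phi_h^{k_0}(B_1)\subset B_0$ for all $h\in\mathcal I$. This inclusion persists under uniformly small changes of the gradient. It therefore holds for $\hat W$, and on $B_0$ the map is still $\zeta\mapsto\lambda_h\zeta$.

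The rescaled function $W(\zeta)=\bar v^{-2}\hat W(\bar v\zeta)$ now satisfies (a) and (b). ∎
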